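# Nearly Tight Approximation Bounds for the (1+1)-EA With Restarts on Vertex Cover Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oliveto, He, and Yao proved that random local search (RLS) and the (1+1)-EA, started from the full cover, cannot guarantee an approximation ratio better than $2-o(1)$ for vertex cover, even with restarts. In this paper the same algorithms, with the same fitness function, are shown to be far worse under the standard uniform initialization and under the empty one. For every fixed polynomial budget there are connected bipartite graphs on $n$ nodes where, with high probability, any restart strategy only reaches ratio $\Omega(\sqrt n/\log^{3/2}n)$. This is tight up to a polylogarithmic factor: with either initialization and on every graph, one run of $O(n\log n)$ steps reaches ratio $O(\sqrt n\log^2n)$ with probability $1-o(1)$. The restriction on the initialization is necessary. Started from the full cover, the (1+1)-EA reaches an expected ratio of at most 48 on every graph in $O(n\log n)$ steps.**

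***Index Terms*—Evolutionary algorithms, initialization, restart strategies, runtime analysis, vertex cover, worst-case approximation.**

## I. Introduction

Evolutionary algorithms (EAs) are general-purpose heuristics that are often applied to NP-hard problems. For such problems, a theoretical analysis should say what solution quality can be guaranteed in polynomial time. It should also allow for restarts, since a trap that catches only some of the runs does little harm when the algorithm is run repeatedly.

For vertex cover, this question was studied by Oliveto, He, and Yao [1] for random local search (RLS) and the (1+1)-EA. They observed that the bad instances known at the time become easy with restarts. They then constructed graphs on which, with overwhelming probability, neither algorithm beats the ratio $2(1-\epsilon)-o(1)$ in polynomial time, where $\epsilon$ may tend to zero [1, Theorem 12]. Their proof assumes that the run starts with every node in the cover, and they expected similar results for the uniform and the empty initializations. It was left open whether the true ratio with restarts is two, a larger constant, or unbounded.

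In this paper it is proved that the answer depends on the initialization. For the uniform and the empty initializations, the lower bound is raised to $\Omega(\sqrt n/\log^{3/2}n)$ for any fixed polynomial budget. For every constant $0<\delta<1/2$, a ratio of $\Omega(n^{1/2-\delta}/\sqrt{\log n})$ persists for $e^{\Omega(n^\delta)}$ evaluations with overwhelming probability. These bounds hold even if only about $\sqrt n\ln^2n$ random nodes are missing from the initial cover set.

For the same initializations, an upper bound of $O(\sqrt n\log^2n)$ is proved on all graphs. Hence the worst-case ratio of the standard (1+1)-EA with polynomially many restarts is $n^{1/2+o(1)}$.

For the full cover initialization, the lower bound of [1] is not raised here. Instead it is shown to be optimal up to a constant factor, because the (1+1)-EA is then a 48-approximation algorithm in expectation. To our knowledge, the two upper bounds are the first nontrivial approximation guarantees for the node-based (1+1)-EA on arbitrary graphs.

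Section II contains the definitions, the earlier work, and three tools. The lower bound is proved in Section III and the nearly matching upper bound in Section IV. Section V treats the full cover initialization, and Section VI lists what remains open.

## II. Preliminaries

### A. Vertex Cover Problem and the Algorithms

Let $G=(V,E)$ be a graph with $n$ nodes and at least two edges. A *cover* is a set of nodes that meets every edge, and $\mathrm{OPT}$ is the minimum size of a cover. The *ratio* of a cover $C$ is $|C|/\mathrm{OPT}$. Throughout, $\ell=\ln n$, and $n$ is assumed to exceed a sufficiently large absolute constant. No attempt is made to optimize constants.

A search point is a *cover set* $C\subseteq V$, which need not be a cover. It is convenient to work with its complement $S=V\setminus C$. Let $m(S)$ be the number of edges inside $S$, that is, of uncovered edges. The fitness function, due to Khuri and Bäck [2], is
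$$f=|C|+n\cdot m(S).$$
It orders search points first by $m(S)$ and then by $|C|$. The order is the same if each uncovered edge is counted twice.

In step $t=0,1,\dots$, a set $F_t$ of nodes is flipped. The offspring $S_t\triangle F_t$ becomes $S_{t+1}$ if its fitness is not larger, and otherwise $S_{t+1}=S_t$. RLS flips one uniformly chosen node. The (1+1)-EA flips each node independently with probability $1/n$.

*Definition 1 ($r$-Initialization):* Each node is put in $S_0$ independently with probability $r$.

The *empty*, *uniform*, and *full cover* initializations of [1] are the cases $r=1$, $r=1/2$, and $r=0$. A *restart strategy* divides a budget of fitness evaluations in any way among independent runs and returns the best cover found.

We write $C_t=V\setminus S_t$ and $m_t=m(S_t)$. The neighborhood of $v$ is $N(v)$, and $g_t(v)=|N(v)\cap S_t|$. The words *enter* and *leave* always refer to $S$. The symbols $\Pr_t$ and $\mathbb E_t$ denote conditioning on the history up to $S_t$.

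Both algorithms satisfy $m_{t+1}=\min\{m_t,m(S_t\triangle F_t)\}$. Each node flips with probability $1/n$, and flips alone with probability at least $1/(en)$. Also, $\Pr(|F_t|\ge x)\le1/\lceil x\rceil!$. Finally, for $W\subseteq V$, $j=|F_t\cap W|$, and $0\le\lambda\le1/2$,
$$\mathbb E(e^{\lambda j}-1-\lambda j)\le2\lambda^2|W|/n.\tag{1}$$
Indeed, with $z=|W|/n$ the left side is at most $\exp((e^\lambda-1)z)-1-\lambda z$. By convexity this is at most $z(\exp(e^\lambda-1)-1-\lambda)\le2\lambda^2z$.

### B. Related Work

Friedrich *et al.* [3] proved that, on unbalanced complete bipartite graphs, the (1+1)-EA needs exponential expected time to beat an almost linear ratio. Restarts solve these graphs in $O(n\log n)$ expected time [1]. Population-based algorithms were studied on bipartite instances in [4]. We know of no lower bound that withstands restarts and exceeds the one in [1].

Positive results have changed the algorithm or restricted the input. Jansen, Oliveto, and Zarges [5] obtained ratio two with an edge-based representation and a modified fitness function. Kratsch and Neumann [6] gave fixed-parameter bounds for multiobjective algorithms. Chauhan, Friedrich, and Quinzan [7] obtained constant ratios on certain power-law networks. Kearney, Neumann, and Sutton [8] analyzed planted instances and pointed out the lack of approximation guarantees for the node-based (1+1)-EA.

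Veldt [9] proved that the complement of the greedy independent set built in uniformly random order has expected size at most $2\,\mathrm{OPT}$. This is the cover that RLS computes from the full cover. Section V adapts his edge-by-edge symmetry argument to flips of several bits.

Some other ideas are also borrowed. Complete bipartite traps come from [3], and the use of many traps against restarts comes from [1]. The treatment of high-degree nodes in Section IV resembles the kernelization of Buss [10]. The observation that a node with many neighbors outside the cover cannot be removed from it is also used in [8]. Exponential potentials go back to Hajek [11], and multiplicative drift is due to [12].

### C. Probabilistic Tools

A binomial variable with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$ (Chernoff bounds). A nonnegative supermartingale starting at $M_0$ ever reaches $x$ with probability at most $M_0/x$ (Ville's inequality).

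The next three lemmas hold for both algorithms on every graph. The first is well known [3], [8].

*Lemma 1:* After $\lceil3n\ell\rceil$ steps, the cover set is a cover with probability at least $1-n^{-1/5}$.

*Proof:* Flipping $v\in S_t$ alone covers $g_t(v)$ edges. Hence $\mathbb E_tm_{t+1}\le(1-2/(en))m_t$, and at the stated time $\mathbb E m_t\le n^{2-6/e}$. ■

The second lemma says that nodes do not disappear from $S$ much faster than their individual rates suggest.

*Lemma 2:* Let $W\subseteq V$ and $Z_t=W\cap S_0\cap\dots\cap S_t$, and let $\tau$ be a stopping time. Suppose that, for $t<\tau$, each node of $Z_t$ leaves in step $t$ with conditional probability at most $q_t\in[1/(3n),2/n]$, where $q_t$ is determined by the history. Put $p_t=\prod_{i<t}(1-q_i)$, and suppose that $p_t\ge p$ for all $t\le\tau$, where $p>0$ is fixed. Then
$$\Pr{}_0\big(|Z_t|<p_t|Z_0|/4\text{ for some }t\le\tau\big)\le e^{-p|Z_0|/28}.$$

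*Proof:* Let $t<\tau$. Since $|Z_t|-|Z_{t+1}|\le|F_t\cap Z_t|$ and $e^x-1-x$ increases for $x\ge0$, (1) gives
$$\mathbb E_te^{-\lambda|Z_{t+1}|}\le\exp\big(-\lambda|Z_t|(1-q_t-2\lambda/n)\big)\qquad(0\le\lambda\le1/2).$$
Put $y_t=14p_t/p-7$, so that $y_t\ge7p_t/p\ge7$ for $t\le\tau$. We have $y_t(1-q_t)-y_{t+1}=7q_t$, and thus $y_t/y_{t+1}\le7/6$. It follows that $2y_t/(ny_{t+1})\le7q_t$, which rearranges to
$$\frac1{y_{t+1}}\Big(1-q_t-\frac2{ny_{t+1}}\Big)\ge\frac1{y_t}.$$
Taking $\lambda=1/y_{t+1}$ shows that $\exp(-|Z_t|/y_t)$, stopped at $\tau$, is a supermartingale. It starts at no more than $e^{-p|Z_0|/14}$, and on the stated event it exceeds $e^{-p|Z_0|/28}$. Ville's inequality applies. ■

The third lemma says that a set with no neighbors in $S$ acquires and keeps many nodes in $S$.

*Lemma 3:* Let $\sigma<\infty$ and $\tau$ be stopping times. Suppose that no node of a fixed set $W$ has a neighbor in $S_t$ for $\sigma\le t<\tau$. Put $w=|W|$ and $X_t=|W\cap S_t|$. Then, for all $j\ge0$ and all $x$,
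$$\Pr{}_\sigma(\sigma+j\le\tau,\ X_{\sigma+j}\le x)\le e^{x/2}\big(e^{-X_\sigma/2-jw/(14n)}+15e^{-w/32}\big).$$

*Proof:* For $\sigma\le t<\tau$, a single flip in $W\setminus S_t$ is accepted. By (1) and $(1-e^{-1/2})/e>1/7$,
$$\mathbb E_te^{(X_t-X_{t+1})/2}\le1+\frac{X_t}n-\frac{w-X_t}{7n}.$$
With $\eta=w/(14n)$, the right side is at most $1-\eta$ if $X_t\le w/16$, and at most $1+14\eta$ in any case. Hence
$$\mathbb E_te^{-X_{t+1}/2}\le(1-\eta)e^{-X_t/2}+15\eta e^{-w/32}.$$
Iterate this for $e^{-X_t/2}\mathbf 1[t\le\tau]$ and apply Markov's inequality. ■

## III. Delay Instance Class

From the full cover, an unbalanced complete bipartite graph is rarely a trap, because a node of the large side is usually the first to enter $S$. The *delay* instance class removes this advantage. A set $B$ keeps the solution infeasible until most large sides have been pushed completely into the cover set. The small sides then enter $S$ unopposed.

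*Definition 2 (Delay Graph):* Let $\beta=10^8$ and $d=\lfloor\sqrt{n/\ell}\rfloor$, and let $s$ be an integer with $200\ell\le s\le d/(2\beta)$. The graph $D_{n,s}$ consists of the following parts.

1. There are $d$ disjoint *blocks*. Block $i$ is a complete bipartite graph with sides $A_i$ of size $d$ and $U_i$ of size $s$. Let $A=\bigcup A_i$ and $U=\bigcup U_i$.
2. A set $B$ of $\beta ds$ further nodes is completely joined to $A$.
3. All remaining nodes are leaves, distributed as evenly as possible over the nodes of $B$.

The graph is connected and bipartite. Since $B\cup U$ is a cover, $\mathrm{OPT}\le(\beta+1)ds$. The *core* $A\cup B\cup U$ has at most $2d^2\le2n/\ell$ nodes. Each node of $B$ has at most $n/(\beta ds)+1\le d/\beta$ leaves. The purpose of the leaves is to make simultaneous flips in the core rare.

The lower bound can now be stated.

***Theorem 1:*** *Let RLS or the (1+1)-EA run on $D_{n,s}$ with an $r$-initialization, where $\ell^2/\sqrt n\le r\le1$. With probability at least $1-e^{-s/400}$, every cover found in the first $e^{s/100}$ steps has ratio at least*
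$$\frac d{2(\beta+1)s}=\Omega\Big(\frac1s\sqrt{\frac n{\log n}}\Big).$$

The proof has two parts. Lemmas 4 and 5 show that most sets $A_i$ disappear from $S$ before $B$ does. Lemma 6 shows that most of them do not return.

### A. Infeasible Phase

Let $a_t=|A\cap S_t|$ and $b_t=|B\cap S_t|$, and define the deterministic quantities
$$\pi_t=r(1-1/n)^t,\qquad\varepsilon_t=\frac8{\beta d\pi_t}.$$
The assumption on $r$ gives $\varepsilon_0=o(1)$. Let $t_1$ be the first $t$ with $\varepsilon_t\ge1/3$, and let $t_2=t_1+n$. Since $\varepsilon_t$ grows geometrically,
$$t_1\le n\ell,\qquad\sum_{t<t_1}\varepsilon_t\le n/3,\qquad\varepsilon_{t_2}\le1.\tag{2}$$
Let $\mathcal G_t$ be the event that $a_0\le2r|A|$, $b_0\le2r|B|$, and
$$a_i\ge\frac d{\beta\varepsilon_i},\qquad b_i\ge\frac s{\varepsilon_i}\qquad\text{for all }i\le t.\tag{3}$$

*Lemma 4:* The event $\mathcal G_{t_2}$ fails with probability $O(e^{-s/7})$.

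*Proof:* The bounds in (3) equal $\pi_i|A|/8$ and $\pi_i|B|/8$. Let $W$ be $A$ or $B$. By (2), $r|W|\ge\pi_{t_2}|W|\ge8s$. So $|W\cap S_0|$ lies between $r|W|/2$ and $2r|W|$, except with probability $2e^{-s}$. Apply Lemma 2 with $q_t=1/n$, $\tau=t_2$, and $p=\pi_{t_2}/r$, for which $p|Z_0|\ge4s$. ■

*Lemma 5:* The probability that $\mathcal G_{t_1}$ holds and $m_{t_1}>ds/8$ is at most $e^{-s}$.

*Proof:* The $s$th moment of $m_t$ will be bounded. Let $t<t_1$, assume $\mathcal G_t$, and drop the index $t$. By (3),
$$ab\le m\le ab+sa+bd/\beta\le(1+2\varepsilon)ab,\qquad\min\{a,b\}\ge s/\varepsilon.\tag{4}$$

For $v\in(A\cup B)\cap S$, consider the event that $v$ is the only core node that flips. These events are disjoint, and each has probability at least $(1-2/\ell)/n$. Put $h_v=b$ if $v\in A$ and $h_v=a$ if $v\in B$.

On the event for $v$, the number $j$ of flipped leaves has conditional mean at most one, and $m$ falls by at least $(h_v-j)_+$. Thus $(m_{t+1}/m)^s\le e^{-z}\le1-z+z^2/2$, where $z=s(h_v-j)_+/m$. By (4), $z\le sh_v/m\le\varepsilon$ and $1/h_v\le\varepsilon/2$. The conditional mean of $(m_{t+1}/m)^s$ is therefore at most
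$$1-\frac{sh_v}m\Big(1-\frac1{h_v}-\frac\varepsilon2\Big)\le1-\frac{sh_v}m(1-\varepsilon).$$
Outside these events $m_{t+1}\le m$. Since $\sum_vh_v=2ab$, (4) yields
$$\mathbb E_tm_{t+1}^s\le m_t^s\exp\Big(-\frac{2s}n\Big(1-\frac2\ell-3\varepsilon_t\Big)\Big).$$

On $\mathcal G_0$ we have $m_0\le5r^2|A||B|$. Iterating and using (2),
$$\mathbb E\big(m_{t_1}^s\mathbf 1[\mathcal G_{t_1}]\big)\le\big(5e^6r^2|A||B|e^{-2t_1/n}\big)^s.$$
Here $re^{-t_1/n}=(1+o(1))\pi_{t_1}$, $\pi_{t_1}\le24/(\beta d)$, and $|A||B|=\beta d^3s$. The expression in parentheses on the right is thus at most $6e^6\cdot24^2ds/\beta<ds/(8e)$. Markov's inequality completes the proof. ■

### B. Trapped Phase

*Definition 3 (Intact Block):* Block $i$ is *intact* at time $t\ge t_1$ if $A_i$ is disjoint from each of $S_{t_1},\dots,S_t$.

The (1+1)-EA can break an intact block by covering enough edges elsewhere in the same step. The next lemma shows that too few uncovered edges remain for this to happen often. Let $T=\lfloor e^{s/100}\rfloor$, and note that $T\ge t_2$.

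*Lemma 6:* The probability that $\mathcal G_{t_2}$ holds, $m_{t_1}\le ds/8$, and fewer than $d/2$ blocks are intact at time $T$ is $O(e^{-s/320})$.

*Proof:* Let $\tau$ be the first $t\ge t_1$ at which $g_t(w)<s/32$ for some node $w\in A_i$ of an intact block. On $\mathcal G_{t_2}$ we have $\tau>t_2$, because $b_t\ge s$ until then.

While block $i$ is intact, $U_i$ has no neighbor in $S$. For $t\ge t_2$, Lemma 3 with $\sigma=t_1$ shows that the block is intact and $|U_i\cap S_t|\le s/32$ with probability at most $16e^{-s/64}$. Call a step *large* if it flips more than $s/64$ nodes. A step is large with probability at most $e^{-s/64}$. Since $d\le e^{s/400}$, we may assume that $\tau>T$ and that no step before $T$ is large, at a cost in probability of
$$17Tde^{-s/64}=O(e^{-s/320}).$$

Let $\nu_t$ be the number of blocks that are not intact. Define $M_t=\exp(\nu_t+m_t/s)$ for $t\ge t_1$, except that $M_t=0$ once a large step has occurred since $t_1$. We claim that $M_t$, stopped at $\tau$, is a supermartingale.

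Let $t_1\le t<\tau$ and $Q=\sum_{v\in S_t}\min\{g_t(v)/s,1\}$. Suppose that a step which is not large breaks a block. It uncovers at least $s/64$ edges, so it must cover at least as many. Hence
$$\sum_{v\in F_t\cap S_t}\min\{g_t(v)/s,1\}\ge1/64.\tag{5}$$
By Markov's inequality, (5) has probability at most $64Q/n$.

The number of blocks broken is at most $j=|F_t\cap(A\setminus S_t)|$. For RLS, (5) forces $j=0$. For the (1+1)-EA, $j$ is independent of (5), and $\mathbb E_t(e^j-1)\le\exp((e-1)/\ell)-1\le2/\ell$.

On the other hand, flipping $v\in S_t$ alone multiplies $M_t$ by $e^{-g_t(v)/s}\le1-\frac12\min\{g_t(v)/s,1\}$. No other step increases $M_t$. Therefore
$$\mathbb E_tM_{t+1}\le M_t\Big(1+\frac{128Q}{n\ell}-\frac Q{2en}\Big)\le M_t,$$
as claimed.

Under the conditions of the lemma, $\nu_{t_1}\le a_{t_1}\le m_{t_1}/b_{t_1}\le d/8$, so $M_{t_1}\le e^{d/4}$. By Ville's inequality, the stopped process reaches $e^{d/2}$ with probability at most $e^{-d/4}\le e^{-s}$. ■

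*Proof of Theorem 1:* By Lemmas 4–6, with probability $1-O(e^{-s/320})\ge1-e^{-s/400}$, the event $\mathcal G_{t_2}$ holds and at least $d/2$ blocks are intact at time $T$. Then $C_t$ is not a cover for $t\le t_1$, and $|C_t|\ge d^2/2$ for $t_1\le t\le T$. A smaller cover would have been accepted had it been generated. It remains to divide by $\mathrm{OPT}\le(\beta+1)ds$. ■

***Corollary 1:*** *Consider any restart strategy for RLS or the (1+1)-EA with $\ell^2/\sqrt n\le r\le1$.*

1. *Let $a\ge1$ be a constant and $s=\lceil800a\ell\rceil$. For large $n$, with probability at least $1-n^{-a}$, every cover of $D_{n,s}$ found in $n^a$ evaluations has ratio $\Omega(\sqrt n/\log^{3/2}n)$.*
2. *Let $0<\delta<1/2$ be a constant and $s=\lceil n^\delta\rceil$. For large $n$, with probability at least $1-e^{-n^\delta/800}$, every cover of $D_{n,s}$ found in $e^{n^\delta/800}$ evaluations has ratio $\Omega(n^{1/2-\delta}/\sqrt{\log n})$.*

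*Proof:* In both cases there are at most $e^{s/800}$ runs, each of at most $e^{s/800}$ steps. Apply Theorem 1 and a union bound. ■

## IV. Arbitrary Graphs

This section shows that no graph is much harder to approximate than the delay graphs.

***Theorem 2:*** *Let RLS or the (1+1)-EA run on any graph with an $r$-initialization, where $\ell^2/\sqrt n\le r\le1$. With probability $1-O(\ell^{-1/2})$, it finds a cover of ratio at most $33\sqrt n\ln^2n$ within $7n\ln n$ steps.*

Fix a minimum cover $K$, and let $k=|K|$ and $I=V\setminus K$. The set $I$ is independent. If $k>\sqrt n/\ell^2$, then every cover has the required ratio and Lemma 1 suffices. From now on,
$$k\le\sqrt n/\ell^2,\qquad L=32\sqrt n\,\ell^2.$$

Start with $K_1=K$ and $I_1=I$. As long as some $u\in K_1$ has fewer than $L$ neighbors in $I_1$, delete $u$ from $K_1$ and delete those neighbors from $I_1$. At the end,
$$|N(u)\cap I_1|\ge L\ \ (u\in K_1),\qquad N(w)\subseteq K_1\ \ (w\in I_1),\qquad n-|I_1|\le k(L+1).\tag{6}$$

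The aim is to show that $K_1$ disappears from $S$ while each of its nodes still has many neighbors in $S$. For the (1+1)-EA there are two obstacles. Nodes leave $S$ at different rates, and a node can return to $S$ together with a valuable flip elsewhere. Parts A and B deal with these in turn and concern only the (1+1)-EA. Part C proves the theorem for both algorithms.

### A. Comparing the Rates

The rates are compared through a threshold $\theta_t$ whose speed adapts to the run. Let $\theta_0=r\sqrt n\,\ell\ge\ell^3$, and define
$$\phi_t=\Pr{}_t\big(m(S_t\triangle(F_t\cap I))\le m_t+\theta_t\big),$$
$$q_t=\begin{cases}(\phi_t+k/n)/n&\text{if }\theta_t>\ell^2,\\0&\text{otherwise,}\end{cases}\qquad\theta_{t+1}=(1-q_t)\theta_t.$$
Note that $\theta_{t+1}$ is known at time $t$, and that $\phi_t\ge\Pr(F_t\cap I=\emptyset)\ge1/e$. Let $\sigma$ be the first $t$ with $\theta_t\le\ell^2$. Then $q_t\in[1/(3n),2/n]$ for $t<\sigma$. Consequently $\sigma\le2n\ell$, and $\theta_t\ge\ell^2/2$ for all $t$.

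*Definition 4 (Heavy Node):* A node $u\in K\cap S_t$ is *heavy* if $g_t(u)\ge2\theta_t$. For such a node, $\mathcal E_u$ is the event that $F_t\cap K=\{u\}$ and the offspring is accepted.

*Lemma 7:* If $t<\sigma$, a node $w\in I\cap S_t$ with $g_t(w)\le\theta_t$ leaves with conditional probability at most $q_t$. For all $t$, every heavy node $u$ satisfies $\Pr_t(\mathcal E_u)\ge(1-n^{-1/2})q_t$.

*Proof:* Since $I$ is independent, flipping a set $X\subseteq I$ changes $m$ by
$$\Delta(X)=\sum_{v\in X\setminus S_t}g_t(v)-\sum_{v\in X\cap S_t}g_t(v).$$
Let $X=F_t\cap I$. If $w$ leaves, then $w$ flips, and either $F_t\cap K\ne\emptyset$ or $\Delta(X\setminus\{w\})\le\theta_t$. Both alternatives are independent of the flip of $w$. The first has probability at most $k/n$. The second has probability at most $\phi_t$, because $\Delta(X)\le\Delta(X\setminus\{w\})$. This proves the first claim.

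The second claim is trivial if $q_t=0$. Otherwise suppose that $F_t\cap K=\{u\}$, $\Delta(X)\le\theta_t$, and $|X|<\ell$. Then $m$ changes by at most $\Delta(X)-g_t(u)+|X|<0$, so the step is accepted. Since $\Pr(|X|\ge\ell)\le1/n$,
$$\Pr{}_t(\mathcal E_u)\ge\frac1n\Big(1-\frac kn\Big)\Big(\phi_t-\frac1n\Big)\ge q_t-\frac{3k}{n^2}\ge(1-n^{-1/2})q_t.\qquad■$$

### B. Controlling Flips of Several Bits

*Definition 5 (Regular Step):* Step $t$ is *regular* if $|F_t|<\ell$, if $|F_t\cap K|\le1$, and if, in the case $F_t\cap K\ne\emptyset$,
$$\sum_{w\in F_t\cap I\cap S_t}g_t(w)\le\ell\theta_{t+1}.$$

An accepted step cannot uncover more edges than it covers. Hence, if $u\in K$ enters in a regular step, then
$$g_{t+1}(u)\le\ell\theta_{t+1}.\tag{7}$$

Irregular steps will be excluded by a capped exponential potential. Let
$$\Lambda=\sqrt n/\ell^{3/2},\qquad\psi(x)=\min\{e^x-1,\Lambda\},\qquad\Psi_t=\sum_{w\in I\cap S_t}\psi\big(g_t(w)/\theta_t\big).$$

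*Lemma 8:* If $\Psi_t\le n/\ell$, then step $t$ is irregular with conditional probability $O(1/(n\ell^{3/2}))$, and
$$\mathbb E_t\big(\Psi_{t+1}\mathbf 1[\text{step }t\text{ is regular}]\big)\le\Big(1+O\Big(\frac1{n\ell}\Big)\Big)\Psi_t+O(\ell^{-5/2}).$$

*Proof:* Write $q=q_t$, $\theta'=\theta_{t+1}$, and $x_w=g_t(w)/\theta'$. Let $\alpha=\ln(1+\Lambda)\le\ell-1$ be the point where $\psi$ reaches its cap. The proof is divided into five points.

1) *Lowering the threshold.* Let $\Psi'=\sum_{w\in I\cap S_t}\psi(x_w)$, and note that $\Psi_t=\sum_{w\in I\cap S_t}\psi((1-q)x_w)$. The two sums differ only on
$$J=\{w\in I\cap S_t:(1-q)x_w<\alpha\}.$$
For $w\in J$ we have $qx_w=o(1)$. Using $xe^x\le(1+x)(e^x-1)$ at $x=(1-q)x_w$, we get
$$e^{x_w}\le2\Lambda\ \ (w\in J),\qquad\sum_{w\in J}x_we^{x_w}\le2\ell\Psi_t,\qquad\Psi'-\Psi_t\le q\sum_{w\in J}x_we^{x_w}.\tag{8}$$
In particular $\Psi'\le2\Psi_t\le2n/\ell$.

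2) *Irregular steps.* Let $X=F_t\cap I\cap S_t$, and put
$$y=\sum_{w\in X}x_w,\qquad\Pi=\prod_{w\in X}(1+\psi(x_w))-1.$$
Both $\psi(y)$ and $\sum_{w\in X}\psi(x_w)$ are at most $\Pi$. By independence of the flips,
$$\mathbb E_t\Pi\le e^{\Psi'/n}-1\le\Psi'/n+(\Psi'/n)^2.\tag{9}$$
If $y>\ell$, then $\Pi\ge\Lambda$. So $\Pr_t(y>\ell)=O(1/(\ell\Lambda))$, and this event is independent of $F_t\cap K$. The step is thus irregular with probability at most
$$\frac1{\lceil\ell\rceil!}+\frac{k^2}{n^2}+O\Big(\frac k{n\ell\Lambda}\Big)=O\Big(\frac1{n\ell^{3/2}}\Big).$$

3) *Steps with $F_t\cap K=\emptyset$.* Such steps do not change $g$ on $I$. Let $Y=\{w\in I\setminus S_t:g_t(w)>0\}$. Condition on all flips outside $Y$, and let $p$ be the resulting probability of acceptance. A rejected step has $\Psi_{t+1}=\Psi'$. An accepted step satisfies
$$\sum_{w\in F_t\cap Y}x_w\le y,\qquad\Psi_{t+1}-\Psi'=\sum_{w\in F_t\cap Y}\psi(x_w)-\sum_{w\in X}\psi(x_w).$$

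The entering nodes contribute at most $p\,\psi(y)$ in expectation. For $y\le\alpha$, this follows from the superadditivity of $e^x-1$. For $y>\alpha$, observe that deleting a node of $Y$ from an accepted mutation gives another accepted mutation. So each $w\in Y$ enters with probability at most $p/n$, and the contribution is at most $p\Lambda=p\,\psi(y)$.

The conditional mean of $\Psi_{t+1}-\Psi'$ is therefore at most
$$p\Big(\psi(y)-\sum_{w\in X}\psi(x_w)\Big)\le\Pi-\sum_{w\in X}\psi(x_w).$$
By (9), these steps contribute at most $(\Psi'/n)^2\le4\Psi_t/(n\ell)$ in total.

4) *Steps with $F_t\cap K\ne\emptyset$.* For $w\in J$ with $g_t(w)\ge1$, put $\delta_w=\psi(x_w)-\psi(x_w-1/\theta')$. We claim that these steps satisfy
$$\Psi_{t+1}\mathbf 1[\text{regular}]-\Psi'\le3\ell\Lambda-\sum_{u\text{ heavy}}\mathbf 1[\mathcal E_u]\sum_{w\in J\cap N(u)}\delta_w.\tag{10}$$
At most one event $\mathcal E_u$ occurs, so the double sum is at most $\Psi'$. This proves (10) for irregular steps.

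In a regular step fewer than $\ell$ nodes of $I$ enter, and they add at most $\ell\Lambda$. If a node of $K$ enters, then by (7) at most $\ell\theta'$ of the remaining terms grow, each by at most $(\Lambda+1)/\theta'$. If a node $u\in K$ leaves, then the term of each $w\in J\cap N(u)$ falls by at least $\delta_w$, whether or not $w$ stays in $S$. This proves (10).

5) *Summing up.* Since $\psi(x_w)\ge e^{(1-q)x_w}-1$ on $J$,
$$\delta_w\ge e^{x_w}\big(e^{-qx_w}-e^{-1/\theta'}\big)\ge\frac{e^{x_w}}{\theta'}\Big(1-\frac1{2\theta'}-qg_t(w)\Big)\ge(1-2\ell^{-2})\frac{e^{x_w}}{\theta'},$$
where $g_t(w)\le k$ was used. Let $h(w)$ be the number of heavy neighbors of $w$. By Lemma 7, the double sum in (10) has expectation at least $(1-3\ell^{-2})q\sum_{w\in J}h(w)e^{x_w}/\theta'$. Subtracting this from the bound on $\Psi'-\Psi_t$ in (8) leaves at most
$$3\ell^{-2}q\sum_{w\in J}x_we^{x_w}+\frac{2\Lambda q}{\theta'}\sum_{w\in J}\big(g_t(w)-h(w)\big).$$
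The last sum counts uncovered edges at nodes of $K$ that are not heavy, so it is at most $2k\theta_t$. By (8), the whole expression is $O(\Psi_t/(n\ell)+k\Lambda/n)$.

It remains to add the contribution of point 3, and the term $3\ell\Lambda$ of (10), which arises with probability at most $k/n$. Since $k\ell\Lambda/n\le\ell^{-5/2}$, the lemma follows. ■

### C. Reaching a Small Cover

*Proof of Theorem 2:* Consider first the (1+1)-EA. Let $T_1=\lceil3n\ell\rceil$ and $T=2T_1$. The following three conditions will be maintained.

- (C1) $\Psi_t\le n/\ell$.
- (C2) $|K_1\cap S_t|<\theta_t/\ell^2$.
- (C3) $|N(u)\cap I_1\cap S_t|\ge2\ell\theta_t$ for all $u\in K_1$.

The run *fails* at time $t$ if one of them is violated or if step $t-1$ was irregular. Let $\tau$ be the minimum of $T$ and the first failure time. Let $\chi$ be the indicator that all steps before $\tau$ are regular. By Lemma 8, $\Pr(\chi=0)=O(\ell^{-1/2})$. The three conditions are now examined at time $\tau$.

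*Condition (C1).* The variable $|K\cap S_0|$ is binomial with mean $rk\le\theta_0/\ell^3$. Hence
$$\mathbb E\Psi_0\le n\big(\mathbb Ee^{|K\cap S_0|/\theta_0}-1\big)=O(n/\ell^3).$$
Iterating Lemma 8 over at most $T$ steps gives $\mathbb E(\chi\Psi_\tau)=O(n/\ell^{3/2})$. By Markov's inequality, the probability that $\chi=1$ and (C1) is violated is $O(\ell^{-1/2})$.

*Condition (C2).* Let $t<\tau$. By (C3), all nodes of $K_1\cap S_t$ are heavy. No $u\in K_1$ enters in a regular step, since $g_{t+1}(u)>2\ell\theta_t-\ell$ would contradict (7). For $\rho_t=|K_1\cap S_t|/\theta_t$, Lemma 7 therefore gives
$$\mathbb E_t\big(\rho_{t+1}\mathbf 1[\text{regular}]\big)\le\rho_t\,\frac{1-(1-n^{-1/2})q_t}{1-q_t}\le(1+3n^{-3/2})\rho_t.$$
As $\mathbb E\rho_0\le\ell^{-3}$, we get $\mathbb E(\chi\rho_\tau)=O(\ell^{-3})$. The probability that $\chi=1$ and (C2) is violated is $O(1/\ell)$.

*Condition (C3).* Fix $u\in K_1$ and let $W=N(u)\cap I_1$. By (6) and Chernoff bounds, $|W\cap S_0|\ge rL/2=16\ell\theta_0$, except with probability $e^{-\Omega(\ell^4)}$.

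For $t<\min\{\sigma,\tau\}$, (6) and (C2) give $g_t(w)\le\theta_t$ for all $w\in W$. By Lemma 7, Lemma 2 applies with $p_t=\theta_t/\theta_0$ and $p=\ell^2/(2\theta_0)$. Hence $|W\cap S_t|\ge4\ell\theta_t$ for all $t\le\min\{\sigma,\tau\}$, except with probability $e^{-\Omega(\ell^3)}$.

For $\sigma\le t<\tau$, (C2) says that $K_1\cap S_t=\emptyset$, so $W$ has no neighbor in $S_t$. Suppose that $|W\cap S_\sigma|\ge4\ell\theta_\sigma$. By Lemma 3, $u$ violates (C3) at any given later time up to $\tau$ with probability at most
$$e^{\ell\theta_\sigma}\big(e^{-2\ell\theta_\sigma}+15e^{-L/32}\big)=e^{-\Omega(\ell^3)}.$$
A union bound over nodes and times shows that (C3) is violated with probability $e^{-\Omega(\ell^3)}$.

Thus, with probability $1-O(\ell^{-1/2})$, there is no failure up to time $T$ and, by Lemma 1, $C_{T_1}$ is a cover.

Suppose that $C_{T_1}$ is a cover and $T_1\le t<\tau$. Then $|S_t|$ cannot decrease. Since $\sigma\le T_1$, we have $K_1\cap S_t=\emptyset$, so every single flip in $I_1\setminus S_t$ is accepted. There are at least $\xi_t=(|I_1|-|S_t|)_+$ such flips, whence $\mathbb E_t\xi_{t+1}\le(1-1/(en))\xi_t$. The probability that $C_{T_1}$ is a cover, no failure occurs, and $\xi_T>0$ is therefore at most $n^{1-3/e}$. If $\xi_T=0$, then (6) gives $|C_T|\le k(L+1)\le33\sqrt n\,\ell^2k$.

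For RLS, put $q_t=1/n$ as long as $\theta_t>\ell^2$, and $q_t=0$ afterward. Lemma 7 is then immediate. Inequality (7) holds in every step, because only nodes without neighbors in $S$ can enter. The same proof applies with all steps declared regular and (C1) omitted. ■

## V. Full Cover Initialization

The delay graphs exploit the search for a first feasible solution. A run that starts from the full cover has no such phase, and the next theorem shows that it performs much better.

***Theorem 3:*** *Let the (1+1)-EA start from the full cover on any graph. Then $\mathbb E|C_t|\le48\,\mathrm{OPT}$ for all $t\ge6n\ln n$.*

Every $C_t$ is now a cover, and $|C_t|$ never increases. Following [1], a node of $C_t$ is *blocked* if it has a neighbor in $S_t$, and *free* otherwise. Let $N_t$ be the set of blocked nodes and $R_t$ the set of free nodes. Let $K$ be a minimum cover, $k=|K|$, and $I=V\setminus K$, with no restriction on $k$. Put
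$$c_t=\mathbb E|C_t|,\qquad\gamma_t=\frac1{n^2}\sum_{j<t}c_j.$$

*Lemma 9:* For all $t$, $\mathbb E|N_t|\le(1+e)k(1+\gamma_t)$.

*Proof:* Let $\mu_t$ be the number of edges between $R_t\cap K$ and $R_t\cap I$. Three kinds of change in step $t$ are counted.

1) *Nodes of $K$ that become blocked.* A single flip of a node in $R_t\cap I$ blocks all its free neighbors. The expected number is thus at least $\mu_t/(en)$.

2) *Nodes of $K$ that cease to be blocked.* For each blocked $u\in K$, fix a neighbor in $S_t$. This neighbor must flip, and for the step to be accepted some node of $C_t$ must flip too. The expected number is at most $k|C_t|/n^2$.

3) *Nodes of $I$ that become blocked.* Such a node lies in $S_t\cup R_t$ and has a neighbor $u\in K$ that enters. Free nodes $u$ have no neighbor in $S_t$, so they account for at most $\mu_t/n$ in expectation. A blocked node $u$ enters only if it flips together with all its $g=g_t(u)\ge1$ neighbors in $S_t$. It accounts for at most
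$$(g+|R_t|)n^{-1-g}\le(1+|R_t|)/n^2\le|C_t|/n^2.$$
The expected number is at most $\mu_t/n+k|C_t|/n^2$.

Up to time $t$, the changes of the first kind outnumber those of the second by at most $k$. Hence $\sum_{j<t}\mathbb E\mu_j/n\le ek(1+\gamma_t)$. The third count then gives $\mathbb E|N_t\cap I|\le ek(1+\gamma_t)+k\gamma_t$. Adding $|N_t\cap K|\le k$ proves the lemma. ■

*Proof of Theorem 3:* Single flips of free nodes give
$$c_{t+1}\le c_t-\frac{c_t-\mathbb E|N_t|}{en}.\tag{11}$$
Let $t^*=\lceil2en\ell\rceil\le6n\ell$, and suppose that $c_{t^*}>48k$. Then $c_t>48k$ for all $t\le t^*$.

We show by induction that $c_t\le n(1-1/(2en))^t$ for $t\le t^*$. If this holds up to $t$, then $\gamma_t\le2e$. Lemma 9 gives
$$\mathbb E|N_t|\le(1+e)(1+2e)k<24k<c_t/2,$$
and (11) yields the bound for $t+1$. It follows that $c_{t^*}\le1$, a contradiction. ■

***Corollary 2:*** *On any graph, with probability $1-e^{-\Omega(n)}$, the best of $n^2$ runs of $\lceil6n\ln n\rceil$ steps from the full cover has ratio at most 48 for the (1+1)-EA, and at most 2 for RLS.*

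*Proof:* RLS builds the greedy independent set in the order in which the nodes are first chosen. All nodes are chosen during the run, except with probability at most $n^{-5}$. By the theorem of Veldt stated in Section II-B, the final cover has expected size at most $2k+n^{-4}$. For the (1+1)-EA, Theorem 3 gives $48k$. Cover sizes are integers, so by Markov's inequality each run attains the stated ratio with probability $\Omega(1/k)=\Omega(1/n)$. The runs are independent. ■

## VI. Conclusion

The worst-case approximation ratio of RLS and the (1+1)-EA with restarts has been studied for vertex cover, using the node-based representation and the fitness function of [2]. With the uniform or the empty initialization and any fixed polynomial budget of at least $7n\ln n$ steps, the ratio lies between $\Omega(\sqrt n/\log^{3/2}n)$ and $O(\sqrt n\log^2n)$. With the full cover initialization it is bounded by a constant. In that case the bound $2-o(1)$ of [1] is asymptotically tight for RLS, by [9], and tight up to a constant factor for the (1+1)-EA.

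The difference arises in the infeasible phase. While edges are uncovered, selection accepts the insertion of any node that covers one of them. On the delay graphs, this phase lasts long enough to put the wrong side of most blocks into the cover in almost every run.

Two gaps remain: a factor of $\log^{7/2}n$ for the uniform and empty initializations, and the exact constant, between 2 and 48, for the (1+1)-EA started from the full cover. It would also be interesting to know whether populations or crossover can avoid the lower bound of Theorem 1.
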